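\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SE}{\mathrm{SE}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}
\title{Metric Identification for Non-degenerate L\'evy Processes on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Metric Identification on Lie Groups}
\institute{}
\maketitle

\begin{abstract}
We prove that two L\'evy processes on a connected Lie group, started at the identity and with the same law at time one, have the same Brownian covariance, provided that one of the two covariances is non-degenerate. The law at a single time thus determines the left-invariant metric, with no condition on the drifts or the jumps. If in addition the group is unimodular, the total jump rates agree. As a consequence, we find all continuous convolution semigroups through a non-degenerate Gaussian measure on a unimodular group, and through the heat kernel of a left-invariant metric on any connected Lie group. Non-degeneracy is not needed to identify the covariance on compact groups such as $\SO(3)$, but it is needed on $\SE(2)$.
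\end{abstract}

\section{Introduction}

Jensen, Joshi and Sommer \cite{jjs} estimate a left-invariant metric on a Lie group from the endpoints of a Brownian motion. Endpoints do not show how the paths got there. A drift turns the directions of the noise, and small jumps can imitate it. One may therefore ask whether the metric is a property of the endpoint distribution, or whether it depends on the assumption that drift and jumps are absent.

We show that it is a property of the distribution. If a L\'evy process has a non-degenerate Brownian covariance, then every L\'evy process with the same law at time one has that covariance (Theorem~\ref{thm:metric}). On a unimodular group, it also has the same total jump rate (Theorem~\ref{thm:rate}). This settles the problem of uniqueness of embedding for non-degenerate Gaussian measures on connected unimodular Lie groups, and for Riemannian heat kernels on all connected Lie groups (Theorem~\ref{thm:embed}).

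On $\R^d$ these statements are part of the L\'evy--Khintchine theorem. Parthasarathy, Ranga Rao and Varadhan \cite{prv} showed that on abelian groups the Gaussian part remains unique, although the L\'evy measure need not be. For non-commutative groups, uniqueness among Gaussian semigroups was proved by Baldi \cite{baldi} for simply connected nilpotent groups of step two, by Pap \cite{pap} for any step, and by Barczy and Pap \cite{bp} for the affine group. The closest result is that of Neuenschwander \cite{neu}: on a simply connected nilpotent group, a Gaussian measure has only one embedding in a continuous convolution semigroup. These papers allow degenerate covariances on particular groups. Theorem~\ref{thm:metric} asks for one non-degenerate covariance, but it covers every connected Lie group and lets both processes jump. For reversible diffusions, the generator can be recovered from one transition operator by the spectral theorem, as in Nickl \cite{nickl}. Our transition operators are in general not normal, and they may have several logarithms.

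Section~\ref{sec:background} fixes the notation. Section~\ref{sec:metric} identifies the metric from the decay of wave packets, at frequencies that the integrability of the L\'evy measure allows us to select. Section~\ref{sec:jumps} treats the jumps by a determinant identity in the group von Neumann algebra. Section~\ref{sec:examples} returns to $\SO(3)$ and shows the limits of the results.

\section{Notation and Background}\label{sec:background}

\subsubsection{Lie Groups}
Let $G$ be a connected Lie group of dimension $d\ge1$ with identity $e$. We regard its Lie algebra $\fg$ as the space of left-invariant vector fields, with a basis $V_1,\dots,V_d$ and the corresponding Euclidean norm $|\cdot|$. The complex space $L^2(G)$ is taken with respect to a right Haar measure, so the translations $R_yf(x)=f(xy)$ are unitary. Each $Y\in\fg$ acts as a skew-adjoint operator, and $e^{Y}=R_{\exp Y}$. For a finite measure $\rho$ put $R(\rho)=\int R_y\,\rho(dy)$. This operator determines $\rho$, and $R(\rho*\rho')=R(\rho)R(\rho')$. Let $U$ be the image under $\exp$ of a small ball around $0$. We write $\log$ for the inverse of $\exp$ on $U$, and set $\log y=0$ outside $U$.

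\subsubsection{L\'evy Processes}
A L\'evy process $X$ is a stochastically continuous process with $X_0=e$ and independent, stationary increments $X_s^{-1}X_t$. Its laws $\mu_t$ form a continuous convolution semigroup, and every such semigroup with $\mu_0=\delta_e$ arises in this way. By Hunt's theorem \cite[Theorem 1.1]{liao}, these semigroups correspond bijectively to the operators
\begin{equation}\label{eq:hunt}
Lf=\frac12\sum_{i,j}a_{ij}V_iV_jf+bf+\int\bigl(R_yf-f-(\log y)f\bigr)\,\nu(dy),\qquad f\in C_c^\infty(G).
\end{equation}
The \emph{covariance} $a$ is a non-negative symmetric form on $\fg^*$, the drift $b$ lies in $\fg$, and the L\'evy measure $\nu$ satisfies $\nu(\{e\})=0$ and $\int_U|\log y|^2\nu(dy)+\nu(G\setminus U)<\infty$. The \emph{jump rate} is $\nu(G)\in[0,\infty]$. The process is \emph{Gaussian} if $\nu=0$, and \emph{non-degenerate} if $a>0$. In the latter case $a^{-1}$ is a left-invariant Riemannian metric. The Riemannian Brownian motion of this metric is a Gaussian process with covariance $a$ \cite[Proposition 2.5]{liao}.

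The operators $P_t=R(\mu_t)$ form a strongly continuous contraction semigroup $e^{-tA}$ on $L^2(G)$, and we put $P=P_1$. Primes refer to a second L\'evy process $X'$. Nothing is lost by observing at time one, since time can be rescaled.

\subsubsection{Generators}
Until Section~\ref{sec:examples} we assume $a>0$ and take the $V_i$ orthonormal for $a^{-1}$. The operator $S=-\frac12\sum V_i^2$ is non-negative and essentially self-adjoint on $C_c^\infty(G)$. Let $\cD$ be the domain of its closure, with norm $\|f\|_\cD=\|(1+S)f\|$. Nelson's inequality \cite{nelson,robinson} states that $\|V_iV_jf\|\le C\|f\|_\cD$. Consequently
\begin{equation}\label{eq:nelson}
\|(e^Y-1-Y)f\|\le\tfrac12\|Y^2f\|\le C|Y|^2\|f\|_\cD,\qquad \|Yf\|^2\le 2|Y|^2\|f\|\,\|f\|_\cD .
\end{equation}
Hence, for any $X'$, the domain of $A'$ contains $\cD$, and there $A'=-L'$ and $\|A'f\|\le C\|f\|_\cD$.

For $X$ itself, split the integral in \eqref{eq:hunt} at a small neighbourhood of $e$. Then \eqref{eq:nelson} gives, for every $\delta>0$,
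\begin{equation}\label{eq:relative}
\|(A-S)f\|\le\delta\|Sf\|+C_\delta\|f\|,\qquad f\in\cD .
\end{equation}
A perturbation of relative bound zero of the generator of an analytic semigroup again generates one, on the same domain \cite[Chapter IX]{kato}. So $A$ has domain $\cD$, the semigroup $P_t$ is analytic, and $\|f\|_\cD\le C(\|Af\|+\|f\|)$. In particular $A'P$ is bounded. Moreover, $P$ has dense range: if $\langle P_tf,g\rangle$ vanishes for $t\ge1$, it vanishes for all $t>0$ by analyticity.

\section{Identification of the Metric}\label{sec:metric}

In this section $X$ is non-degenerate and $X'$ is arbitrary. Constants $C$ never depend on the large parameter $\lambda$ or on the function $f$.

\subsubsection{Skew Part of the Generator}
Put $\kappa(\theta)=\min(|\theta|,|\theta|^3)$. For all $r>0$,
\[
|\sin\theta-\theta|\le2\kappa(\theta)\le2\kappa(r)(1+\theta^4/r^4).
\]
Apply this to the self-adjoint operator $-iY$, with $r=|Y|\sqrt s$ and $s\ge1$. By \eqref{eq:nelson},
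\[
|\im\langle(e^Y-1-Y)f,f\rangle|\le C\kappa(|Y|\sqrt s)\bigl(\|f\|^2+s^{-2}\|f\|_\cD^2\bigr).
\]
The drift and the jumps outside $U$ obey the same bound with $\sqrt s$ in place of $\kappa(|Y|\sqrt s)$, and the second-order term is symmetric. Therefore
\begin{equation}\label{eq:skew}
|\im\langle Af,f\rangle|+|\im\langle A'f,f\rangle|\le h(s)\bigl(\|f\|^2+s^{-2}\|f\|_\cD^2\bigr)
\end{equation}
for $f\in\cD$ and $s\ge1$, where $h$ is the increasing function
\[
h(s)=C\sqrt s+C\int_U\kappa(|\log y|\sqrt s)\,(\nu+\nu')(dy).
\]
Since $\int_0^\infty\kappa(r\sqrt s)s^{-2}ds=4r^2$, the defining condition of a L\'evy measure gives
\begin{equation}\label{eq:dini}
\int_1^\infty h(s)s^{-2}\,ds<\infty .
\end{equation}
In particular $h(s)=o(s)$.

\subsubsection{Choice of Frequencies}
The argument below loses a factor $\log s\,\log\log s$, so the bound $h(s)=o(s)$ is not enough. However, $1/(s\log s\log\log s)$ is not integrable at infinity, and \eqref{eq:dini} implies $\liminf_{s\to\infty}h(s)s^{-1}\log s\log\log s=0$. Write $\ell=\log\log\lambda$ and $s=\lambda\ell$. We obtain a sequence $\lambda\to\infty$ along which $h(\lambda\ell)=o(\lambda/\log\lambda)$. For the rest of the section, $\lambda$ is a large member of this sequence. The number
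\[
H=\bigl(h(\lambda\ell)\lambda/\log\lambda\bigr)^{1/2}+\lambda/\log^2\lambda
\]
then satisfies
\begin{equation}\label{eq:H}
h(\lambda\ell)=o(H),\qquad H\ge\lambda/\log^2\lambda,\qquad H\log\lambda=o(\lambda).
\end{equation}

\subsubsection{Spectral Filters}
Write $x=\re z$ and consider the region
\[
\Omega=\{z\in\C:\ x>-H,\ |\im z|<H+(x-7\lambda)_+\}.
\]
We claim that $\|(z-A)^{-1}\|\le2/H$ outside $\Omega$. For $x\le-H$ this holds because $P_t$ is a contraction semigroup. Let $z\notin\Omega$ with $x>-H$, and suppose that $\|(A-z)f\|\le|\im z|/2$ for a unit vector $f$. Then $\|f\|_\cD\le C|z|$, and \eqref{eq:skew} gives $|\im z|\le Ch(|z|)$. If $|z|\le14\lambda$, this contradicts $|\im z|\ge H$ and \eqref{eq:H}. If $|z|>14\lambda$, then $|\im z|\ge|z|/4$, and it contradicts $h(s)=o(s)$. Thus $A-z$ is bounded below by $H/2$ on $\C\setminus\Omega$. This set is connected and meets the resolvent set, which proves the claim.

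If $F$ is holomorphic near $\overline\Omega$ and decays exponentially in $\overline\Omega$, the Dunford integral defines
\begin{equation}\label{eq:calculus}
F(A)=\frac1{2\pi i}\int_{\partial\Omega}F(z)(z-A)^{-1}dz,\qquad \|F(A)\|\le\frac1{H}\int_{\partial\Omega}|F|\,|dz| .
\end{equation}
This calculus is multiplicative, and it sends $e^{-tz}$ to $P_t$ and $zF$ to $AF(A)$.

With $N=\lceil\lambda\rceil$ and $0\le\sigma\le6\lambda$, define a high-pass and a low-pass filter by
\[
\Phi_\sigma(z)=\bigl(1+e^{(\sigma-z)/H}\bigr)^{-N},\qquad \chi_\sigma(z)=\bigl(1+e^{(z-\sigma)/H}\bigr)^{-N}.
\]
By \eqref{eq:H}, $Ne^{-c\lambda/H}=O(\lambda^{-1})$ for every $c>0$. On $\overline\Omega$ we have
\begin{equation}\label{eq:filters}
\begin{aligned}
|\Phi_\sigma(z)|&\le2e^{-2(\sigma-x)_+},&\qquad |1-\Phi_\sigma(z)|&\le2Ne^{(\sigma-x)/H},\\
|\chi_\sigma(z)|&\le2e^{-2(x-\sigma)_+},& |1-\chi_\sigma(z)|&\le2Ne^{(x-\sigma)/H}.
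\end{aligned}
\end{equation}
To check this, put $w=\pm(z-\sigma)/H$ and note that $N\ge4H$. If $x\le7\lambda$, then $|\im w|\le1$, so $\re e^w>0$ and $|1+e^w|\ge\max(1,|e^w|)$. If $x>7\lambda$, then either $\re w\ge\lambda/H$ and $|1+e^w|\ge|e^w|^{1/2}$, or $\re w\le-\lambda/H$ and $N|e^w|=O(\lambda^{-1})$. In all three cases $|1+e^w|^{-N}\le2e^{-N(\re w)_+/2}$ and $|1-(1+e^w)^{-N}|\le2N|e^w|$.

\subsubsection{Uniqueness of the Covariance}
We now state the main result.

\begin{theorem}\label{thm:metric}
Let $X$ and $X'$ be L\'evy processes on a connected Lie group, with triples $(a,b,\nu)$ and $(a',b',\nu')$. If $a>0$ and $\mu_1=\mu'_1$, then $a'=a$.
\end{theorem}

\begin{proof}
Fix $p\in\fg^*$ with $a(p,p)=2$, and fix $\gamma\in(0,1)$. Let $u$ and $z'$ be as in Lemma~\ref{lem:packet} below. Duhamel's formula gives $\|P'_tu-e^{-tz'}u\|\le t\|(A'-z')u\|$, so $\|P'_{1/\lambda}u\|\to e^{-a'(p,p)/2}$. By Lemma~\ref{lem:transfer}, which rests on Lemmas~\ref{lem:filtered} and~\ref{lem:bernstein}, this limit is at most $e^{-\gamma}$. Letting $\gamma\uparrow1$ and varying $p$, we get $a'\ge a$. In particular $a'>0$, so the roles of the processes can be exchanged. \qed
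\end{proof}

In the four lemmas, $p$ and $\gamma$ are fixed as in this proof.

\begin{lemma}\label{lem:packet}
There are unit vectors $u=u_\lambda\in C_c^\infty(G)$ and numbers $z'=z'_\lambda$ with
\[
\|(A'-z')u\|\le C\lambda^{3/4},\qquad z'/\lambda\to\tfrac12a'(p,p),\qquad \re z'\ge0,\qquad|\im z'|\le H/2 .
\]
The same holds for $A$, with the same $u$ and numbers $z_0$ such that $z_0/\lambda\to1$.
\end{lemma}

\begin{proof}
Take a non-zero $\eta\in C_c^\infty(\fg)$, and define a function supported in $U$ by
\[
u(\exp\xi)=c_\lambda\,\eta(\lambda^{1/4}\xi)\,e^{i\sqrt\lambda\,p(\xi)},
\]
where $c_\lambda$ normalizes $u$. In the coordinates $\xi$, a field $Y\in\fg$ differs from the constant field $\partial_Y$ by a smooth field that is linear in $Y$ and vanishes at $0$. Put $\Theta=-iY$ and $\theta_Y=\sqrt\lambda\,p(Y)$. Since $|\xi|\le C\lambda^{-1/4}$ on the support, differentiation gives
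\[
\|(\Theta-\theta_Y)^ju\|\le C(|Y|\lambda^{1/4})^j,\qquad j=1,2 .
\]
If a function $k$ satisfies $k'(0)=0$ and $|k''|\le1$, then $|k(\theta)-k(\theta_Y)|\le|\theta_Y||\theta-\theta_Y|+|\theta-\theta_Y|^2$. By the spectral theorem,
\[
\|(k(\Theta)-k(\theta_Y))u\|\le C|Y|^2\lambda^{3/4}.
\]
Use $k(\theta)=\theta^2/2$ for the second-order part of $A'$, written as a sum of squares, and $k(\theta)=1+i\theta-e^{i\theta}$ for the jumps in $U$. The remaining terms of $A'u$ have norm $O(\sqrt\lambda)$. This proves the first assertion with
\[
z'=\frac\lambda2a'(p,p)+\int_U\bigl(1+i\theta_{\log y}-e^{i\theta_{\log y}}\bigr)\,\nu'(dy).
\]
The integral has non-negative real part, and it is $o(\lambda)$ by dominated convergence. Finally $\|u\|_\cD\le C\lambda$, so \eqref{eq:skew} gives $|\im z'|\le Ch(\lambda)+C\lambda^{3/4}=o(H)$. The proof for $A$ is identical. \qed
\end{proof}

\begin{lemma}\label{lem:filtered}
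There are vectors $v=v_\lambda\in\cD$ with
\[
\|v\|_\cD\le C\lambda e^{2\lambda},\qquad \|Pv-u\|\le C\lambda^{-1/5},\qquad \|P^2v\|\le Ce^{-\gamma\lambda}.
\]
\end{lemma}

\begin{proof}
Let $\Psi=\Phi_{\gamma\lambda}\chi_{2\lambda}$ and $v=(e^z\Psi)(A)u$. By \eqref{eq:filters},
\[
|e^z\Psi(z)|\le4e^{2\lambda-|x-2\lambda|},\qquad |e^{-z}\Psi(z)|\le4e^{-\gamma\lambda-|x-\gamma\lambda|}.
\]
The first and third bounds now follow from \eqref{eq:calculus}. For the second, $Pv=\Psi(A)u$ and
\[
\Psi(A)u-\Psi(z_0)u=\frac1{2\pi i}\int_{\partial\Omega}\frac{\Psi(z)}{z-z_0}(z-A)^{-1}(A-z_0)u\,dz .
\]
Here $|z-z_0|\ge H/2$ and $\int_{\partial\Omega}|\Psi|\,|dz|\le C\lambda$. So the right-hand side has norm at most $C\lambda^{7/4}H^{-2}\le C\lambda^{-1/4}\log^4\lambda$. Also $\Psi(z_0)=1+O(\lambda^{-1})$ by \eqref{eq:filters}, because $z_0/\lambda\to1\in(\gamma,2)$. \qed
\end{proof}

\begin{lemma}\label{lem:bernstein}
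For all $f\in L^2(G)$ we have $\|Pf\|_\cD\le C\lambda\ell\bigl(\|Pf\|+e^{-5\lambda}\|f\|\bigr)$.
\end{lemma}

\begin{proof}
Let $F=1-\Phi_{6\lambda}$ and $g=F(A)Pf$. Then $Pf-g=(e^{-z}\Phi_{6\lambda})(A)f$, and $|e^{-z}\Phi_{6\lambda}|\le2e^{-6\lambda-|x-6\lambda|}$. Hence
\begin{equation}\label{eq:remainder}
\|Pf-g\|_\cD\le e^{-5\lambda}\|f\| .
\end{equation}
Put $n=\lceil2\ell\rceil$. On the part of $\partial\Omega$ where $x\le7\lambda$, we have $|z|\le8\lambda$ and $|F|\le3$. At $x=7\lambda+r$ with $r>0$, we have $|z|\le8\lambda e^{r/\lambda}$ and $|F|\le e^{-r/H}$. Since $n\le\lambda/(2H)$ and $\lambda/H\le\log^2\lambda\le e^n$, \eqref{eq:calculus} yields
\[
\|A^ng\|\le C(\lambda/H)(8\lambda)^n\|Pf\|\le C(8e\lambda)^n\|Pf\| .
\]
We pass from $A^n$ to $A$ as in the Landau--Kolmogorov inequality. Let $t_0=n/(8e^2\lambda)$, and let $q(t)$ be the Taylor polynomial of $P_tg$ at $0$ of degree $n-1$. On $[0,t_0]$,
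\[
\|q(t)\|\le\|g\|+t_0^n\|A^ng\|/n!\le\|g\|+C\|Pf\| .
\]
Markov's inequality $|q'(0)|\le2n^2t_0^{-1}\max_{[0,t_0]}|q|$ extends to vector-valued polynomials by applying real linear functionals. It gives $\|Ag\|\le Cn\lambda(\|g\|+\|Pf\|)$. Combine this with \eqref{eq:remainder} and $\|g\|_\cD\le C(\|Ag\|+\|g\|)$. \qed
\end{proof}

The last lemma transfers decay at time $1$ to decay at time $1/\lambda$. It uses logarithmic convexity, in the tradition of Agmon and Nirenberg \cite{an}. We do not yet know that $P'_t$ is analytic, so we first replace $A'$ by a regularization of Tikhonov type.

\begin{lemma}\label{lem:transfer}
If $P'_1=P$, then $\limsup\|P'_{1/\lambda}u\|\le e^{-\gamma}$.
\end{lemma}

\begin{proof}
Put $\varepsilon=e^{-5\lambda}$. Define an equivalent inner product on $L^2(G)$ and a bounded operator $B$ by
\[
\langle f,g\rangle_\varepsilon=\langle Pf,Pg\rangle+\varepsilon^2\langle f,g\rangle,\qquad \langle Bf,g\rangle_\varepsilon=\langle A'Pf,Pg\rangle .
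\]
Clearly $\re\langle Bf,f\rangle_\varepsilon\ge0$. Lemma~\ref{lem:bernstein} and \eqref{eq:skew} with $s=\lambda\ell$ give
\[
|\im\langle Bf,f\rangle_\varepsilon|\le Ch(\lambda\ell)\|f\|_\varepsilon^2\le H\|f\|_\varepsilon^2 .
\]
Thus $\|e^{-tB}\|_\varepsilon\le1$ for $t\ge0$, and $\|e^{-isB}\|_\varepsilon\le e^{H|s|}$ for real $s$.

Since $P=P'_1$ commutes with $A'$, for $f$ in the domain of $A'$ we have $\langle(A'-B)f,g\rangle_\varepsilon=\varepsilon^2\langle A'f,g\rangle$. Hence $\|(A'-B)f\|_\varepsilon\le\varepsilon\|A'f\|$. Take $v$ from Lemma~\ref{lem:filtered}. Differentiating $e^{-(t-s)B}P'_sv$ in $s$, we find
\begin{equation}\label{eq:duhamel}
\|P'_tv-e^{-tB}v\|_\varepsilon\le\varepsilon\|A'v\|\le e^{-2\lambda},\qquad0\le t\le1 .
\end{equation}

The function $\omega(\zeta)=\log\|e^{-\zeta B}v\|_\varepsilon$ is subharmonic on $\C$ and grows at most linearly. By Lemma~\ref{lem:filtered} and \eqref{eq:duhamel},
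\[
\omega(0)=o(1),\qquad\omega(1)\le C-\gamma\lambda,\qquad\omega(j+is)\le\omega(j)+H|s|\quad(j=0,1).
\]
The harmonic measure of the strip $0<\re\zeta<1$, seen from $t\in(0,\frac12]$, has densities $\frac12\sin\pi t/(\cosh\pi s\mp\cos\pi t)$ on the two boundary lines. Their masses are $1-t$ and $t$, and both densities are at most $Cte^{-|s|}/(t^2+s^2)$. Therefore
\[
\omega(t)\le(1-t)\omega(0)+t\omega(1)+CHt\log(1/t).
\]
At $t=1/\lambda$ the last term tends to zero by \eqref{eq:H}, so $\limsup\omega(1/\lambda)\le-\gamma$. Finally,
\[
\|P'_{1/\lambda}u\|\le\|PP'_{1/\lambda}v\|+o(1)\le\|P'_{1/\lambda}v\|_\varepsilon+o(1)\le e^{\omega(1/\lambda)}+o(1),
\]
which proves the lemma. \qed
\end{proof}

\subsubsection{Unknown Starting Point}
When both processes are known to be non-degenerate, the starting point may be unknown too.

\begin{proposition}
Suppose that $a>0$, $a'>0$ and $\mu'_1=\rho*\mu_1$ for a probability measure $\rho$. Then $a'\ge a$. In particular, if $a,a'>0$ and $yX_1$ has the law of $y'X'_1$ for some $y,y'\in G$, then $a=a'$.
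\end{proposition}

\begin{proof}
By Nelson's inequality the two metrics define the same space $\cD$, so \eqref{eq:calculus} also applies to $A'$. Suppose that $a(p,p)=2$ and $\frac12a'(p,p)<\gamma'<\gamma<1$. Put $\chi=\chi_{\gamma'\lambda}$. As in Lemma~\ref{lem:filtered}, $\|\chi(A')u-u\|\to0$. Since $\|\chi(A')\|\le C\log^2\lambda$, it follows that $\|\chi(A')Pv\|\to1$. But $\chi(A')Pv=(e^z\chi)(A')R(\rho)P^2v$ has norm at most $Ce^{(\gamma'-\gamma)\lambda}$, a contradiction. For the last assertion, take $\rho$ to be a point mass and use symmetry. \qed
\end{proof}

\section{Jump Rates and Embeddings of Gaussian Measures}\label{sec:jumps}

In this section $a>0$ and $\mu_1=\mu'_1$. By Theorem~\ref{thm:metric}, both generators have domain $\cD$, and
\begin{equation}\label{eq:real}
\re\langle A'f,f\rangle=\langle Sf,f\rangle+\frac12\int\|R_yf-f\|^2\,\nu'(dy),\qquad f\in\cD .
\end{equation}
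The same formula holds for $A$ and $\nu$. For matrices, $e^{-A}=e^{-A'}$ implies that the traces of $A$ and $A'$ have the same real part. We prove a substitute for this on unimodular groups.

\subsubsection{Plancherel Trace}
Let $G$ be unimodular, with the Riemannian volume as Haar measure. The von Neumann algebra $\cM$ generated by the $R_y$ has a faithful normal semifinite trace $\tau$ with $\tau(R(f)^*R(f))=\|f\|^2$ for $f\in L^1\cap L^2$. Its action on $L^2(\cM,\tau)$ by left multiplication is unitarily equivalent to its action on $L^2(G)$ \cite[Section VII.3]{takesaki}. We write $\|\cdot\|_r$ for the norm of $L^r(\cM,\tau)$, and $\cM_1$ for the elements of $\cM$ with $\|\cdot\|_1<\infty$. For an unbounded positive operator $W$ affiliated with $\cM$ and a positive $E\in\cM$, the expression $\tau(WE)$ means $\sup_k\tau(\min(W,k)E)$.

We use the following results of Brown \cite{brown}, which build on the determinant of Fuglede and Kadison \cite{fk}. Every $Z\in\cM_1$ has a positive measure $m_Z$ on its non-zero spectrum such that
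\begin{equation}\label{eq:brown}
\tau(Z)=\int w\,m_Z(dw),\qquad\int\log^+|w|\,m_Z(dw)\le\tau(\log^+|Z|),
\end{equation}
and $m_{cZ^n}$ is the image of $m_Z$ under $w\mapsto cw^n$, for $c>0$. We also use the formula $\frac{d}{dt}\tau\log(1+W_t)=\tau((1+W_t)^{-1}\dot W_t)$, valid for positive paths that are $C^1$ in both the operator norm and the trace norm. It implies $\tau\log(M^{1/2}M'M^{1/2})=\tau\log M+\tau\log M'$ for $M,M'\ge1$ in $1+\cM_1$.

The heat kernel $q_t(y)=\tau(R_ye^{-tS})$ satisfies $q_t(e)\sim(2\pi t)^{-d/2}$ and $q_t(y)\to0$ for $y\ne e$, as $t\to0$. Let $E_\lambda=1_{[0,\lambda]}(S)$. The increasing functions $\tau(E_\lambda)$ and $\|(R_y-1)E_\lambda\|_2^2$ have Laplace--Stieltjes transforms $q_t(e)$ and $2q_t(e)-2q_t(y)$. Karamata's Tauberian theorem gives, as $\lambda\to\infty$,
\begin{equation}\label{eq:weyl}
n(\lambda):=\tau(E_\lambda)\sim c\lambda^{d/2},\qquad\|(R_y-1)E_\lambda\|_2^2\sim2n(\lambda)\quad(y\ne e),
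\end{equation}
with $c>0$.

We also need
\begin{equation}\label{eq:trace}
P_t\in\cM_1\quad(t>0),\qquad\tau(P_t)\sim q_t(e)\quad(t\to0).
\end{equation}
By \eqref{eq:relative}, $\|t(A-S)(1+tS)^{-1}\|\to0$. Expand $(z-tA)^{-1}$ in a Neumann series around $(z-tS)^{-1}$ on the rays $-1+re^{\pm i\pi/4}$, $r\ge0$, and integrate against $e^{-z}$. This gives $\|(1+tS)(P_t-e^{-tS})\|\to0$. By \eqref{eq:weyl}, $\|(1+tS)^{-1}\|_d=O(t^{-1/2})$. Hence $\|e^{-tS}\|_d=O(t^{-1/2})$ and $\|P_t-e^{-tS}\|_d=o(t^{-1/2})$. H\"older's inequality, applied to the $d$-th powers, gives $\|P_t-e^{-tS}\|_1=o(t^{-d/2})$, and \eqref{eq:trace} follows.

\subsubsection{An Invariant Projection}
We need a projection of finite trace whose range is invariant under both semigroups. The model is the Haagerup--Schultz projection in a finite factor \cite{hs}. Here we construct one directly from the Riccati recursion of the Kalman filter \cite{kalman}.

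Fix any $\lambda>0$, and put
\[
Z=e^\lambda P,\qquad M_k=\sum_{j=0}^kZ^{*j}Z^j,\qquad\Gamma_k=Z^kM_k^{-1}Z^{*k},\qquad\psi(s)=\frac s{1+s}.
\]
With $W=Z^{k+1}M_k^{-1/2}$ we have $M_{k+1}=M_k^{1/2}(1+W^*W)M_k^{1/2}$ and $WW^*=Z\Gamma_kZ^*$. Hence
\[
\Gamma_{k+1}=\psi(Z\Gamma_kZ^*),\qquad\tau\log M_{k+1}=\tau\log M_k+\tau\log(1+Z\Gamma_kZ^*).
\]
The function $\psi$ is operator monotone and $\Gamma_1\le1=\Gamma_0$. So $\Gamma_k$ decreases strongly to an operator $\Gamma$ with $\Gamma=\psi(Z\Gamma Z^*)$. Let $\Pi_\lambda$ be the support projection of $\Gamma$, and put $I_\lambda=\frac12\tau\log(1+Z\Gamma Z^*)<\infty$. Both are determined by $P$ and $\lambda$. Since $M_k\ge1+|Z^k|^2$ for $k\ge1$, normality of $\tau$ and \eqref{eq:brown} give
\begin{equation}\label{eq:lower}
I_\lambda=\lim_{k\to\infty}\frac1{2k}\tau\log M_k\ge\int(\lambda+\log|w|)_+\,m_P(dw).
\end{equation}

If a contraction $Q$ commutes with $P$, then $Q^*M_kQ\le M_k$. Equivalently $QM_k^{-1}Q^*\le M_k^{-1}$, and so $Q\Gamma Q^*\le\Gamma$. Taking $Q=P'_{1-t}$ and $Q=P'_t$ we get
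\[
P\Gamma P^*\le P'_t\Gamma(P'_t)^*\le\Gamma,\qquad0\le t\le1 .
\]
The outer operators both have support $\Pi_\lambda$, because $\Gamma=\psi(Z\Gamma Z^*)$. Hence so does the middle one.

\subsubsection{Uniqueness of the Jump Rate}
The projections $\Pi_\lambda$ allow us to count the jumps.

\begin{theorem}\label{thm:rate}
Under the assumptions of Theorem~\ref{thm:metric}, if $G$ is unimodular, then $\nu(G)=\nu'(G)$ in $[0,\infty]$.
\end{theorem}

\begin{proof}
Put $j_\lambda(y)=\|(R_y-1)\Pi_\lambda\|_2^2/(2n(\lambda))$. Lemma~\ref{lem:determinant}, applied to $X'$ and to $X$ itself, gives $\int j_\lambda\,d\nu=\int j_\lambda\,d\nu'$. Along the sequence of Lemma~\ref{lem:close}, \eqref{eq:weyl} shows that $j_\lambda(y)\to1$ for every $y\ne e$, and eventually $j_\lambda\le2\tau(\Pi_\lambda)/n(\lambda)\le3$. If $\nu(G)<\infty$, dominated convergence and Fatou's lemma give $\nu'(G)\le\nu(G)$. This inequality is trivial if $\nu(G)=\infty$. The reverse inequality follows in the same way. \qed
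\end{proof}

\begin{lemma}\label{lem:determinant}
For every $\lambda>0$ the following identity holds, with all terms finite:
\[
I_\lambda=\tau\bigl((\lambda-S)_+\Pi_\lambda\bigr)-\tau\bigl((S-\lambda)_+\Pi_\lambda\bigr)-\frac12\int\|(R_y-1)\Pi_\lambda\|_2^2\,\nu'(dy).
\]
\end{lemma}

\begin{proof}
Since $\Gamma\le\Gamma_3\le Z^3Z^{*3}$, we can factor $\Gamma^{1/2}=P^3W$ with $W\in\cM$. Put $Z_t=e^{\lambda t}P'_t\Gamma^{1/2}$ and $\Sigma_t=Z_tZ_t^*$. As $A'P$ is bounded, $P'_tP$ is norm continuous in $t$, and $P'_tP^2$ has the norm-continuous derivative $-(P'_tP)(A'P)$. The remaining factor $PW$ lies in $\cM_1$. So $Z_t$ is $C^1$ in both norms, and $\dot Z_t=(\lambda-A')Z_t$.

For $\delta>0$ let $K=Z_t(\delta+Z_t^*Z_t)^{-1/2}$. By cyclicity of the trace,
\[
\frac12\frac d{dt}\tau\log(1+\Sigma_t/\delta)=\re\tau\bigl(K^*(\lambda-A')K\bigr).
\]
The operator $K$ belongs to $P\,L^2(\cM,\tau)$, so it corresponds to a vector of $\cD$. By \eqref{eq:real}, the right-hand side equals
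\[
\tau\bigl((\lambda-S)_+KK^*\bigr)-\tau\bigl((S-\lambda)_+KK^*\bigr)-\frac12\int\tau\bigl(|R_y-1|^2KK^*\bigr)\,\nu'(dy).
\]
Integrate over $t\in[0,1]$ and let $\delta\downarrow0$. The operators $KK^*=\Sigma_t(\delta+\Sigma_t)^{-1}$ increase to the support of $\Sigma_t$, which is $\Pi_\lambda$. Each of the three terms converges monotonically, and the first is at most $\lambda n(\lambda)$.

On the left-hand side, $\Sigma_1=Z\Gamma Z^*$ and $\Sigma_0=\psi(\Sigma_1)$. The integral is therefore $\frac12\tau(f_\delta(\Sigma_1))$, where
\[
f_\delta(s)=\log\frac{\delta+s}{\delta+\psi(s)}\ \uparrow\ \log(1+s)\qquad(\delta\downarrow0).
\]
Its limit is $I_\lambda\ge0$. This proves the identity and the finiteness of its terms. \qed
\end{proof}

\begin{lemma}\label{lem:close}
Along some sequence $\lambda\to\infty$ we have $\|\Pi_\lambda-E_\lambda\|_2^2=o(n(\lambda))$.
\end{lemma}

\begin{proof}
Let $J_\lambda=\tau((\lambda-S)_+)\le\lambda n(\lambda)$. By Lemma~\ref{lem:determinant},
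\[
D_\lambda:=\tau\bigl((\lambda-S)_+(1-\Pi_\lambda)\bigr)+\tau\bigl((S-\lambda)_+\Pi_\lambda\bigr)\le J_\lambda-I_\lambda .
\]
We claim that $\limsup I_\lambda/J_\lambda=1$. Otherwise $I_\lambda\le(1-\delta)J_\lambda+C$ for some $\delta\in(0,1)$ and all $\lambda>0$. Insert this bound in \eqref{eq:lower} and integrate against $t^2e^{-t\lambda}d\lambda$, which transforms $(\lambda-s)_+$ into $e^{-ts}$ for $s\ge0$. For $t=1/k$ we obtain
\[
|\tau(P_t)|\le\int|w|\,m_{P_t}(dw)=\int|w|^t\,m_P(dw)\le(1-\delta)q_t(e)+Ct .
\]
This contradicts \eqref{eq:trace} as $k\to\infty$. So $D_\lambda=o(\lambda n(\lambda))$ along a sequence. For every $\delta\in(0,1)$,
\begin{align*}
\|\Pi_\lambda-E_\lambda\|_2^2&=\tau\bigl(E_\lambda(1-\Pi_\lambda)\bigr)+\tau\bigl((1-E_\lambda)\Pi_\lambda\bigr)\\
&\le\frac{D_\lambda}{\delta\lambda}+n(\lambda+\delta\lambda)-n(\lambda-\delta\lambda).
\end{align*}
Divide by $n(\lambda)$, use \eqref{eq:weyl}, and let $\delta\downarrow0$ after $\lambda\to\infty$. \qed
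\end{proof}

\subsubsection{Embeddings of a Gaussian Measure}
We can now list the L\'evy processes that pass through a given non-degenerate Gaussian measure.

\begin{theorem}\label{thm:embed}
Let $X$ be a Gaussian L\'evy process on a connected Lie group $G$, with triple $(a,b,0)$ and $a>0$, and let $X'$ be a L\'evy process. Assume that (i) $G$ is unimodular, or (ii) $X$ is the Riemannian Brownian motion of $a^{-1}$, or (iii) $X'$ is Gaussian. Then $\mu'_1=\mu_1$ if and only if $a'=a$, $\nu'=0$ and
\[
b=b_0+Y,\qquad b'=b_0+Y',\qquad\exp Y=\exp Y',
\]
for some $b_0,Y,Y'\in\fg$ such that $\ad Y$ and $\ad Y'$ are skew-symmetric for $a^{-1}$ and annihilate $b_0$.
\end{theorem}

\begin{proof}
Let $\mu'_1=\mu_1$. Theorem~\ref{thm:metric} gives $a'=a$. We first show that $\nu'=0$. In case (i) this is Theorem~\ref{thm:rate}, and in case (iii) it is assumed.

In case (ii), let $\vartheta(y)$ be the norm of $R_y$ on $L^2(G,\Vol)$, where $\Vol$ is the Riemannian volume. Then $\log\vartheta$ is a continuous homomorphism into $\R$. The real L\'evy process $\log\vartheta(X'_t)$ is Gaussian at time one, and hence at all times. So $R(\mu'_t)$ is bounded on $L^2(G,\Vol)$. It commutes with $R(\mu_1)$, which is positive and self-adjoint on that space, and thus with $R(\mu_s)=R(\mu_1)^s$. The measures $\mu_s$ and $\mu'_t$ therefore commute.

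Return to $L^2(G)$, and let $\rho_s$ be the convolution semigroup with triple $(0,b'-b,\nu')$. Its generator equals $A-A'$ on $\cD$. For $f\in\cD$, the path $g_s=P_sP'_{1-s}f$ lies in $\cD$ and satisfies $\dot g_s=(A'-A)g_s$. Hence $R(\rho_s)g_s$ is constant, and $R(\rho_1)P=P$. As $P$ has dense range, $\rho_1=\delta_e$. Then $\rho_s*\rho_{1-s}=\delta_e$ forces every $\rho_s$ to be a point mass, and $\nu'=0$.

It remains to compare the drifts. Let $K$ be the closed subgroup of all $k$ such that conjugation by $k$ preserves $\mu_1$, and let $\fk$ be its Lie algebra. Theorem~\ref{thm:metric}, applied to $kXk^{-1}$, shows that $\Ad(k)$ is orthogonal for $k\in K$. The field $V=b'-b=A-A'$ commutes with $P$ on $\cD$. So $e^{-sV}Pe^{sV}f$ is constant in $s$ for $f\in C_c^\infty(G)$, which means that $b'-b\in\fk$. Applying this to $kXk^{-1}$ in place of $X'$ gives $\Ad(k)b-b\in\fk$.

Write $b=b_0+Y$ and $b'=b_0+Y'$ with $b_0\perp\fk$ and $Y,Y'\in\fk$. Then $\Ad(k)b_0-b_0$ lies in both $\fk$ and $\fk^\perp$, so it vanishes. Thus $\ad Y$ and $\ad Y'$ are skew-symmetric and annihilate $b_0$.

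Given any decomposition with these last properties, let $P^0_t$ belong to the triple $(a,b_0,0)$. It commutes with $e^{sY}$ and $e^{sY'}$, so comparison of generators gives $P_t=e^{tY}P_t^0$ and $P'_t=e^{tY'}P_t^0$. Since $P_1^0$ has dense range, $P_1=P'_1$ holds exactly when $\exp Y=\exp Y'$. This completes both implications. \qed
\end{proof}

We do not know whether Theorem~\ref{thm:rate} holds on groups that are not unimodular. If it does, assumptions (i)--(iii) can be removed.

\section{Metric Estimation on $\SO(3)$ and $\SE(2)$}\label{sec:examples}

\subsubsection{Compact Groups}
On $\SO(3)$, and on every other compact connected Lie group, non-degeneracy is not needed.

\begin{corollary}\label{cor:compact}
Two L\'evy processes on a compact connected Lie group with the same law at time one have the same covariance and the same jump rate.
\end{corollary}

\begin{proof}
Let $\rho_t$ be the laws of the Brownian motion of a bi-invariant metric, with covariance $a_0$. These measures are central. So $\rho_t*\mu_t$ and $\rho_t*\mu'_t$ are convolution semigroups, with triples $(a+a_0,b,\nu)$ and $(a'+a_0,b',\nu')$. They agree at time one, and Theorems~\ref{thm:metric} and~\ref{thm:rate} apply. \qed
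\end{proof}

\subsubsection{Estimation on $\SO(3)$}
The experiment in \cite{jjs} recovers the metric $\mathrm{diag}(0.2,0.2,0.8)$ from endpoints. Suppose that the model is enlarged to a family of L\'evy processes with drift and jumps, indexed by a compact metric space, on which the covariance and the time-one law depend continuously. If the fitted laws converge weakly to the true law, then every limit point of the fitted parameters has the true covariance, by Corollary~\ref{cor:compact}. Any estimator that is consistent for the law is therefore consistent for the covariance.

The L\'evy measure itself cannot always be recovered. This is the ambiguity known from abelian groups \cite{prv}. Let $y$ be the rotation by $2\pi/3$ about the third axis, so that $R_y$ commutes with the Laplacian of the metric above. Add jumps at rate $r=2\pi/\sqrt3$, either all by $y$ or all by $y^{-1}$. The spectrum of the normal operator $r(R_y-R_{y^{-1}})$ lies in $\{0,\pm2\pi i\}$. Hence $e^{r(R_y-1)}=e^{r(R_{y^{-1}}-1)}$, and the two processes have the same law at time one. They share the metric and the jump rate, but they jump in opposite directions.

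\subsubsection{Degenerate Noise on $\SE(2)$}
The assumption $a>0$ cannot be removed from Theorem~\ref{thm:metric}. Write $\SE(2)$ as $\C\times\R/2\pi\mathbb{Z}$ with the product $(z,\theta)(z',\theta')=(z+e^{i\theta}z',\theta+\theta')$. If $W$ is a planar Brownian motion with covariance matrix $c$, then
\[
X_t=\Bigl(\int_0^te^{2\pi is}\,dW_s,\ 2\pi t\Bigr)
\]
is a Gaussian L\'evy process with the degenerate covariance $c\oplus0$. At time one its angle is $0$, and its translation part is a centred Gaussian vector whose covariance matrix is $\frac12\operatorname{tr}c$ times the identity. All matrices $c$ with the same trace therefore give the same law.

\end{document}
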